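# Healing Rates Alone Can Dictate the Endemic Behavior of a Competitive Tri-Virus SIS Networked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In competitive networked susceptible-infected-susceptible (SIS) models, one can normalize the healing rates to unity without moving any equilibrium. For two viruses this also preserves stability. Gracy, Ye, Anderson and Uribe asked whether it does so for three. First, we show that exponential stability is preserved if a virus is absent at the equilibrium or there are at most two nodes, and that it can be lost or gained on any larger number of nodes. Next, we show that on suitable large networks the failure is global and can be prescribed. Give each virus a single healing rate, and choose any two disjoint compact sets of positive ratios of these three rates. We construct an open set of normalized networks with the following behavior. For ratios in the first set, every trajectory with all three viruses present converges to one equilibrium. For ratios in the second, almost every trajectory converges to one limit cycle. Along this cycle, the three prevalences approximate any prescribed continuous family of periodic waveforms indexed by the ratios. The number of nodes depends on the prescribed data, and we do not bound it.

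## I. Introduction

Networked SIS models describe a disease that confers no immunity and spreads between interconnected populations [1]. In the competitive version, several viruses circulate, and an individual carries at most one of them at a time [2]. Each virus has healing rates and infection rates. Dividing the latter by the former gives a *normalized* system in which all healing rates equal one. The reproduction numbers, the invasion numbers and all the equilibria can be computed from the normalized system.

For two viruses, Ye, Anderson and Liu proved that normalization also preserves the local stability of every equilibrium [3, Lemma 3.7]. Their proof relies on monotonicity. Gracy, Ye, Anderson and Uribe showed that the tri-virus system is not monotone, and left open whether normalization preserves stability there [4, Section III]. The question is repeated in their extended study [5, Section 3.2]. Behind it lies a broader one: how much does the normalized system say about the long-run outcome of a competition among three viruses?

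Our contributions are the following.

i) We determine the network sizes for which normalization always preserves exponential stability. It does so for at most two nodes, and can fail in both directions for every larger size. Only equilibria with all three viruses present are affected; see Theorem 1.

ii) We show that, on suitable large networks, the three healing rates can switch the system between global convergence to an equilibrium and almost global convergence to a limit cycle. The two regimes can be assigned to arbitrary disjoint compact sets of positive rate ratios; see Theorem 2.

iii) In the same theorem, we prescribe the long-run prevalences in the second regime, to any accuracy, as a continuous function of the ratios and of the phase of the cycle. Thus even a globally stable normalized system need not predict which virus is the most prevalent.

The local question is an instance of matrix D-stability, which is surveyed in [6]. Our small counterexample uses cyclic competition as in May and Leonard [7]. Oscillations are known in multi-strain models with partial cross-immunity [8], [9], a mechanism that the present model lacks.

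The proof of Theorem 2 follows a tradition of realizing prescribed dynamics in competitive systems [10], [11] and in recurrent neural networks [12]. It also uses the reduction of nearly neutral strains to an ecological model, as was done for a different epidemic model in [13]. Realization results choose the coefficients separately for each desired behavior. Here one network must serve a two-parameter family of behaviors, and the parameters cannot move any equilibrium. We achieve this with an oscillator, built into the network, that senses the healing rates through its phase lags.

### Paper Outline

Section II gives the model, two results quoted from the literature, and the questions of interest. Section III treats local stability. Section IV states the main theorem, which is proved in Sections V and VI. Section VII gives examples, and Section VIII concludes.

### Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, $\mathrm i$ for the imaginary unit, and $\|\cdot\|$ for the maximum norm. The relation $a\gg0$ means that all entries of $a$ are positive. The Jacobian of a map $F$ is $\partial F$. A matrix is Metzler if its off-diagonal entries are nonnegative.

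An equilibrium is *exponentially stable* if its Jacobian is Hurwitz, and *unstable* if it is not Lyapunov stable. A *stable limit cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc. If $p$ is a solution on it with least period $T$, its *waveform* is $\theta\mapsto p(\theta T)$, $\theta\in\mathbb R/\mathbb Z$. Waveforms are compared up to a shift of $\theta$. A *complete solution in* a set is a solution that is defined, and lies in that set, for all $t\in\mathbb R$.

## II. Problem Formulation

### A. Model

Let $x_i^k$ be the fraction of population $i\in[n]$ infected with virus $k\in[3]$, and let $X^k=\operatorname{diag}(x^k)$. The tri-virus system of [2], [4] is

$$\dot x^k=\big(-D^k+(I-X^1-X^2-X^3)B^k\big)x^k,\qquad k\in[3].$$

Here $D^k$ contains the healing rates and $B^k$ the infection rates. With $K^k=(D^k)^{-1}B^k$, this becomes

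$$\dot x^k=D^k\big(-I+(I-X^1-X^2-X^3)K^k\big)x^k. \tag{1}$$

We call $K=(K^1,K^2,K^3)$ the *network*. Throughout, the healing rates are varied with $K$ fixed, so the equilibria do not change. The normalized system has $D^k=I$.

The rates are *homogeneous* if $D^k=\tau_k^{-1}I$, where $\tau_k$ is the mean infectious period of virus $k$. A common factor only changes the unit of time, so we take $\tau$ in the open triangle

$$\mathcal T=\{\tau\gg0:\ \tau_1+\tau_2+\tau_3=3\}.$$

The normalized system corresponds to $\tau=\mathbf 1$.

The state space is $\mathcal D_n=\{x\ge0:\ x^1+x^2+x^3\le\mathbf 1\}$. Let $\mathcal D_n^+$ be the subset on which $x^k\neq0$ for all $k$. A *3-coexistence equilibrium* is an equilibrium in $\mathcal D_n^+$. The vector of *prevalences* is

$$\langle x\rangle=\frac1n\sum_{i=1}^n(x_i^1,x_i^2,x_i^3)\in\mathcal D_1 .$$

### B. Assumptions and Preliminary Lemmas

**Assumption 1.** Each $D^k$ is positive diagonal, and each $K^k$ is nonnegative and irreducible.

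Under this assumption $\mathcal D_n$ is positively invariant [2, Lemma 1].

We shall use singular perturbations in the following form. Let $\mathcal O\subset\mathbb R^d$ and $\mathcal O'\subset\mathbb R^{d'}$ be open, and consider a system that is smooth in $(x,\mu)$:

$$\dot x=G(x)+\mu F(x,\mu),\qquad x\in\mathcal O'. \tag{2}$$

We say that (2) *reduces to* a field $F^0$ on $\mathcal O$, through smooth maps $\psi:\mathcal O\to\mathcal O'$ and $\Pi:\mathcal O'\to\mathcal O$, if:

- $\Pi\circ\psi$ is the identity, $G\circ\psi=0$, and $\Pi$ is constant along solutions of $\dot x=G(x)$;
- each $\partial G(\psi(y))$ has $d'-d$ eigenvalues with negative real part;
- $F^0(y)=\partial\Pi(\psi(y))\,F(\psi(y),0)$.

**Lemma 1** (Fenichel [14, Theorem 9.1]). *Suppose that (2) reduces to $F^0$, and let $\mathcal N\subset\mathcal O$ be compact. For small $\mu>0$ there are an embedding $\psi^\mu$ and a field $F^\mu$, defined near $\mathcal N$ and converging in $C^1$ to $\psi$ and $F^0$ as $\mu\to0$, such that:*

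*i) $\psi^\mu$ maps solutions of $\dot y=\mu F^\mu(y)$ to solutions of (2);*

*ii) the image of $\psi^\mu$ contains every complete solution of (2) in a fixed neighborhood of $\psi(\mathcal N)$;*

*iii) the linearized flow contracts exponentially in the directions transverse to this image.*

The lemma holds uniformly when the data depend smoothly on parameters that range over a compact set, since these can be adjoined as constant states.

**Lemma 2** (Hornik [15, Theorem 3]). *Let $H:\mathbb R\to\mathbb R$ be smooth, bounded and nonconstant. Every smooth function on $\mathbb R^N$ can be approximated in $C^1$, on any compact set, by linear combinations of functions $c\mapsto H(a^\top c+b)$.*

### C. Problem Statements

i) When does normalization preserve the exponential stability of an equilibrium of (1)?

ii) How complicated can the set of stabilizing healing rates be?

iii) If the normalized system converges globally, what does this imply about the prevalences under other healing rates?

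## III. Does normalization preserve stability?

**Theorem 1.** *Consider system (1) under Assumption 1.*

*i) If $n\le2$, or if some virus is absent at an equilibrium $\bar x$, then exponential stability of $\bar x$ does not depend on $D^1,D^2,D^3$.*

*ii) For every $n\ge3$, there is a network with a 3-coexistence equilibrium that is exponentially stable for $\tau=\mathbf 1$ and unstable for another $\tau\in\mathcal T$. There is also a network for which the reverse holds.*

*Proof of statement i):* The Jacobian at $\bar x$ is $\operatorname{diag}(D^1,D^2,D^3)J$, where $J$ is the Jacobian of the normalized system.

Suppose, say, that $\bar x^3=0$. Then $J$ is block triangular. The block of virus 3 is Metzler. As in [3], the block of viruses 1 and 2 becomes Metzler after conjugation by $\operatorname{diag}(I,-I)$. A Metzler matrix $M$ is Hurwitz if, and only if, $-Mv\gg0$ for some $v\gg0$. Positive row scaling preserves this condition.

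Suppose instead that all viruses are present and $n\le2$. Choose $\alpha\ne0$ with $\sum_k\alpha_k\bar x^k=0$. Then $(\alpha_1\bar x^1,\alpha_2\bar x^2,\alpha_3\bar x^3)$ is a nonzero vector in $\ker J$. Hence $\bar x$ is not exponentially stable for any healing rates.

*Proof of statement ii):* Take positive probability vectors $\pi^k\in\mathbb R^n$, positive vectors $w^k\in\mathbb R^n$, and $\epsilon>0$. Set

$$s_i=\frac1{1+\epsilon\sum_lw_i^l},\qquad \bar x_i^k=\epsilon s_iw_i^k,\qquad K_{ij}^k=\frac{\bar x_i^k\pi_j^k}{s_i\bar x_j^k}.$$

Then $s_i=1-\sum_k\bar x_i^k$, and $\bar x$ is an equilibrium. In the coordinates $x_i^k=\bar x_i^k(1+u_i^k)$, its linearization is

$$\tau_k\dot u_i^k=(\pi^k)^\top u^k-u_i^k-\epsilon\sum_lw_i^lu_i^l .$$

At $\epsilon=0$, zero is a semisimple eigenvalue of multiplicity three, and the other eigenvalues are $-1/\tau_k$. The three small eigenvalues are therefore $\epsilon\lambda+o(\epsilon)$, where

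$$\det\big(\lambda\operatorname{diag}(\tau)+C\big)=0,\qquad C_{kl}=(\pi^k)^\top w^l .$$

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the first three unit vectors, indexed modulo 3, and fix $d\gg0$. As $\pi^k\to\frac14\mathbf e_k+\frac34\mathbf e_{k+1}$ and $w^k\to4d_k\mathbf e_k$, the equation for $\lambda$ tends to

$$(1+\lambda t_1)(1+\lambda t_2)(1+\lambda t_3)+27=0,\qquad t_k=\tau_k/d_k .$$

For $t\propto(1,1,1)$, two roots satisfy $1+\lambda t_1=3e^{\pm\mathrm i\pi/3}$, and so have positive real part. For $t\propto(1,1,16)$, all roots have negative real part by the Routh–Hurwitz test, because $18\cdot33>16\cdot28$.

For the first network, take $d=(16,16,1)$ and compare $\tau=\mathbf 1$ with $\tau\propto d$. For the second, take $d=\mathbf 1$ and compare $\tau=\mathbf 1$ with $\tau\propto(1,1,16)$. In each case, fix positive $\pi^k,w^k$ near their limits, and then take $\epsilon$ small. $\square$

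This answers the question of [4]. It leaves open the possibility that the loss of stability has only minor consequences, or that it needs very unequal healing rates. The next theorem rules out both.

## IV. Prescribing the global behavior through the healing rates

**Theorem 2.** *Let $\mathcal T_s,\mathcal T_u\subset\mathcal T$ be disjoint compact sets. Let $\xi\in\mathcal D_1$, let $\phi:(\mathbb R/\mathbb Z)\times\mathcal T_u\to\mathcal D_1$ be continuous, and let $\kappa>0$. For some $n$, there is a nonempty open set of networks with positive matrices, each of which has the following properties under homogeneous healing rates.*

*i) There is exactly one 3-coexistence equilibrium $\bar x$, and $\|\langle\bar x\rangle-\xi\|<\kappa$.*

*ii) For every $\tau\in\mathcal T_s$, the equilibrium $\bar x$ is exponentially stable and attracts all of $\mathcal D_n^+$.*

*iii) For every $\tau\in\mathcal T_u$, all equilibria are unstable and there is a stable limit cycle. Every solution in $\mathcal D_n^+$ converges either to this cycle or to $\bar x$. The latter happens only for a set of initial conditions of measure zero.*

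*iv) For every $\tau\in\mathcal T_u$, a solution $p_\tau$ on this cycle, with period $T_\tau$, satisfies*

$$\|\langle p_\tau(t)\rangle-\phi(t/T_\tau,\tau)\|<\kappa\quad\text{for all }t .$$

The proof passes through four systems: an oscillator that senses $\tau$, a recurrent neural network, a Lotka–Volterra system, and finally (1). Each approximates the one before it. We first describe the property that is handed from one to the next.

Fix the data of Theorem 2 and put $\Delta=\mathcal T_s\cup\mathcal T_u$. We may assume that $\Delta\ne\emptyset$. Consider a family of $C^1$ vector fields that depends continuously on $\tau\in\Delta$. We say that it has the *target portrait* on a compact set $\mathcal C$ if it has hyperbolic equilibria $e_\tau$ for $\tau\in\Delta$ and stable limit cycles $\Gamma_\tau$ for $\tau\in\mathcal T_u$, both continuous in $\tau$, such that:

- for $\tau\in\mathcal T_s$, the point $e_\tau$ is exponentially stable, and every complete solution in $\mathcal C$ equals $e_\tau$;
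- for $\tau\in\mathcal T_u$, the point $e_\tau$ has exactly two unstable eigenvalues, and every complete solution in $\mathcal C$ either equals $e_\tau$ or converges to $\Gamma_\tau$ as $t\to\infty$.

Let $o$ be a continuous $\mathbb R^3$-valued output, defined near these equilibria and cycles. The family is *accurate* for $o$ if $o(e_\tau)$ differs from $\xi$, and the image under $o$ of the waveform of $\Gamma_\tau$ differs from $\phi(\cdot,\tau)$, by at most a fixed number smaller than $\kappa/2$.

**Lemma 3.** *Suppose that a family has the target portrait on $\mathcal C$. Let $\mathcal N$ be a compact neighborhood of $\mathcal C$ and of all $e_\tau,\Gamma_\tau$. There is a compact neighborhood $\mathcal C^+$ of $\mathcal C$ on which every family sufficiently $C^1$-close on $\mathcal N$, uniformly in $\tau$, has the target portrait. Its equilibria and waveforms tend uniformly to the original ones as the perturbation tends to zero.*

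*Proof:* Fix $\tau\in\mathcal T_u$. Hyperbolic equilibria and periodic orbits persist under $C^1$ perturbations [16]. In particular, there are open neighborhoods $\mathcal V$ of $e_\tau$ and $\mathcal W$ of $\Gamma_\tau$ with the following property. Every nearby field has a nearby equilibrium and cycle of the same types, the equilibrium is its only complete solution in $\mathcal V$, and the cycle attracts $\mathcal W$.

Let $\mathcal I$ be the union of the unperturbed complete solutions in $\mathcal C$. This set is compact, and every point of $\mathcal I\setminus\mathcal V$ reaches $\mathcal W$ in finite time. By compactness, the same holds for all nearby fields and all points of an open neighborhood $\mathcal V'$ of $\mathcal I\setminus\mathcal V$.

A locally uniform limit of complete solutions of converging fields is a complete solution of the limit field. Hence, by the Arzelà–Ascoli theorem, for nearby fields and small $\mathcal C^+$ every complete solution in $\mathcal C^+$ lies in $\mathcal V\cup\mathcal V'$. If it stays in $\mathcal V$, it is the equilibrium. Otherwise it meets $\mathcal V'$ and converges to the cycle.

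For $\tau\in\mathcal T_s$, use the same argument with $\mathcal V'=\emptyset$. Compactness of $\Delta$ gives uniformity. $\square$

**Lemma 4.** *Let (2) depend smoothly on $\tau$ and reduce to a family that has the target portrait on $\mathcal C$. Let $\mathcal C'\subset\mathcal O'$ be compact. Suppose that, for all $\tau\in\Delta$, we have $\Pi(\mathcal C')\subset\mathcal C$, and every complete solution of $\dot x=G(x)$ in $\mathcal C'$ lies in $\psi(\mathcal O)$.*

*Then (2) has the target portrait on $\mathcal C'$ for all small $\mu>0$. Its equilibria and waveforms converge uniformly to the $\psi$-images of the reduced ones. This also holds uniformly in further smooth parameters that range over a compact set and do not enter the reduced family.*

*Proof:* By the limit argument in the preceding proof, complete solutions of (2) in $\mathcal C'$ lie within $o(1)$ of $\mathcal C'\cap\psi(\mathcal O)\subset\psi(\mathcal C)$. Apply Lemma 1, with $\mathcal N$ as in Lemma 3. These solutions are then $\psi^\mu$-images of complete solutions of $\mu F^\mu$ that stay within $o(1)$ of $\mathcal C$. Lemma 3 applies to $F^\mu$. By Lemma 1 iii), the transverse directions contribute only stable eigenvalues and stable Floquet multipliers. $\square$

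In particular, accuracy for an output $o$ passes to any continuous output $o'$ with $o'\circ\psi=o$.

## V. An oscillator that senses the healing rates

This section deals with systems of the form

$$\sigma_j(\tau)\,\dot c_j=F_j(c),\qquad \sigma_j(\tau)=\tfrac13h_j^\top\tau,\qquad j\in[N], \tag{3}$$

where $F$ and the vectors $h_j\gg0$ do not depend on $\tau$. The choice $h_j=\mathbf 1$ gives $\sigma_j=1$. For $\Lambda>0$ and $y\in\mathbb R^3$ with $y\gg0$, define

$$\Theta(y)=\frac{\Lambda y}{1+\Lambda(y_1+y_2+y_3)} .$$

This is a diffeomorphism of the open orthant onto the interior of $\mathcal D_1$.

**Proposition 1.** *For some $\Lambda>0$, there is a smooth system (3) on $\mathbb R^N$ with the following properties.*

*i) It points strictly inward on each face of $[-1,1]^N$.*

*ii) It has the target portrait on this cube, with $e_\tau$ and $\Gamma_\tau$ in the interior.*

*iii) It is accurate for the output $\Theta(1+c_1,1+c_2,1+c_3)$.*

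*Proof:* **Step 1: separating the two sets.** The functions $\tau\mapsto1/(1+(h^\top\tau/3)^2)$, with $h\gg0$, span a dense subspace of $C(\Delta)$. To see this, suppose that a signed measure annihilates them all. Replace $h$ by $th$ and expand in small $t>0$. The measure then annihilates $(h^\top\tau)^{2m}$ for all $m$ and all $h\gg0$, and hence all monomials of even degree. Since $\tau_1+\tau_2+\tau_3=3$, it annihilates all polynomials, and so is zero.

We can therefore choose vectors $h_\alpha\gg0$ and real numbers $g_\alpha$, $\alpha\in[L]$, such that

$$\gamma(\tau):=\sum_\alpha\frac{g_\alpha}{1+\sigma_\alpha(\tau)^2}$$

is negative on $\mathcal T_s$ and positive on $\mathcal T_u$. By adding terms with $g_\alpha=0$, we arrange that the $h_\alpha$ span $\mathbb R^3$. Put $\bar g=\sum_\alpha|g_\alpha|$.

**Step 2: the oscillator.** For $q=(\zeta,z)\in\mathbb C\times\mathbb C^L$ and $\eta>0$, consider

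$$\dot\zeta=\mathrm i\zeta+\eta\Big(\sum_\alpha g_\alpha z_\alpha-|\zeta|^2\zeta\Big),\qquad \sigma_\alpha\dot z_\alpha=\zeta-z_\alpha . \tag{4}$$

On a bounded complete solution, let $\varrho=\sup|\zeta|$. Each $z_\alpha$ is a weighted average of past values of $\zeta$, so $|z_\alpha|\le\varrho$. Consequently $\frac d{dt}|\zeta|\le\eta(\bar g\varrho-|\zeta|^3)$ wherever $\zeta\neq0$. Boundedness in backward time forces $\varrho^2\le\bar g$. All bounded complete solutions thus lie in

$$\mathcal C'=\{q:\ |\zeta|\le\sqrt{\bar g},\ |z_\alpha|\le\sqrt{\bar g}\ \text{for all }\alpha\}.$$

Put $\omega=\bar g+1$, and pass to a frame rotating with angular velocity $1-\eta\omega$. In this frame, (4) reads

$$\dot\zeta=\eta\Big(\mathrm i\omega\zeta+\sum_\alpha g_\alpha z_\alpha-|\zeta|^2\zeta\Big),\qquad \dot z_\alpha=\frac{\zeta-(1+\mathrm i\sigma_\alpha)z_\alpha}{\sigma_\alpha}+\mathrm i\eta\omega z_\alpha .$$

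This has the form (2), with $\Pi(q)=\zeta$ and with $\psi(\zeta)$ given by $z_\alpha=\zeta/(1+\mathrm i\sigma_\alpha)$. At $\eta=0$, the equations for $z$ are affine and exponentially stable, so the hypothesis of Lemma 4 on $G$ holds. The reduced system is

$$\dot\zeta=\Big(\mathrm i\omega+\sum_\alpha\frac{g_\alpha}{1+\mathrm i\sigma_\alpha}-|\zeta|^2\Big)\zeta .$$

Its angular velocity is at least one, and $\frac d{dt}|\zeta|=(\gamma(\tau)-|\zeta|^2)|\zeta|$. It therefore has the target portrait on every compact set. By Lemma 4, the rotating system has the target portrait on $\mathcal C'$ for small $\eta$.

The equilibrium must be the origin. The cycle is the only nonconstant periodic orbit, so it is invariant under the symmetry $q\mapsto e^{\mathrm i\theta}q$. Hence it is a single orbit of this symmetry, traversed at a constant angular velocity of order $\eta$. The change of frame preserves distances to the origin and to this circle, as well as growth rates in the variational equations. Thus (4) itself has the target portrait. As $\eta\to0$, its waveform converges uniformly to

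$$q^0(\theta,\tau)=\sqrt{\gamma(\tau)}\,e^{2\pi\mathrm i\theta}\Big(1,\frac1{1+\mathrm i\sigma_1(\tau)},\dots,\frac1{1+\mathrm i\sigma_L(\tau)}\Big).$$

**Step 3: reading the state of the oscillator.** The map $q^0$ is continuous and nonzero on $(\mathbb R/\mathbb Z)\times\mathcal T_u$. It is also injective: the argument of $\zeta$ determines $\theta$, and the ratios $z_\alpha/\zeta$ determine all $\sigma_\alpha(\tau)$, and hence $\tau$.

Move $\xi$ and the values of $\phi$ slightly toward an interior point of $\mathcal D_1$. For large $\Lambda$, the resulting compact set lies in $\Theta((0,2)^3)$. Tietze's extension theorem and smoothing give a smooth map $\Phi:\mathbb C^{1+L}\to(-1,1)^3$ with

$$\|\Theta(\mathbf 1+\Phi(0))-\xi\|<\kappa/4,\qquad \|\Theta(\mathbf 1+\Phi(q^0(\theta,\tau)))-\phi(\theta,\tau)\|<\kappa/4 .$$

Adjoin to (4) the equation $\dot v=\lambda(\Phi(q)-v)$, with $v\in\mathbb R^3$ and $\lambda>0$. On bounded complete solutions,

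$$v(t)=\int_0^\infty\lambda e^{-\lambda s}\,\Phi(q(t-s))\,ds .$$

This formula and the block triangular linearization show that the enlarged system has the target portrait on every compact set. At the equilibrium $v=\Phi(0)$, and on the cycle $v=\Phi(q)+O(1/\lambda)$. For small $\eta$ and large $\lambda$, the system is therefore accurate for $\Theta(\mathbf 1+v)$.

Finally, let $c$ consist of $v$, followed by the real and imaginary parts of $\zeta/r$ and of each $z_\alpha/(2r)$. The system has the form (3). It points inward on the faces belonging to $v$ and to $z$. It does so on the faces belonging to $\zeta$ once $r+\eta(2\bar gr-r^3)<0$. For such $r$, the equilibria and cycles lie in the open cube. $\square$

Next we bring the system into a fixed algebraic form by adding fast hidden units, in the spirit of [12].

**Proposition 2.** *The system in Proposition 1 can be chosen to be*

$$\sigma_j(\tau)\,\dot c_j=-m_jc_j+(1-c_j^2)(Ac+b)_j,\qquad j\in[N], \tag{5}$$

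*with $m_j>0$, a real matrix $A$ and a real vector $b$.*

*Proof:* Start with $F$ from Proposition 1. Choose $r<1$ such that $c_jF_j(c)<0$ at all points of the cube with $|c_j|\ge r$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-r,r]$, and compactly supported in $(-1,1)$. Replace $F_j$ by

$$\chi(c_j)F_j(c)-(1-\chi(c_j))c_j=-c_j+(1-c_j^2)\Psi_j(c),$$

where $\Psi_j$ is smooth. For both fields, all complete solutions in the cube lie in $(-r,r)^N$, where the fields agree. The portrait is therefore unchanged.

Let $H(t)=2t/(1+\sqrt{1+4t^2})$, acting entrywise on vectors. By Lemmas 2 and 3, we may replace $\Psi(c)$ by some $A'H(A''c+b'')$ and retain both the portrait and accuracy. Now consider

$$\sigma_j\dot c_j=\mu\big(-c_j+(1-c_j^2)(A'd)_j\big),\qquad \dot d_l=-d_l+(1-d_l^2)(A''c+b'')_l .$$

This system has the form (5) in the variables $(c,d)$.

For fixed $t$, the scalar field $-d+(1-d^2)t$ has exactly one zero in $[-1,1]$, namely $H(t)\in(-1,1)$. Its derivative there is $-\sqrt{1+4t^2}$, and this zero is its only complete solution in $[-1,1]$. Lemma 4 therefore applies on the enlarged cube, with $\Pi(c,d)=c$ and $\psi(c)=(c,H(A''c+b''))$. Any sufficiently small $\mu$ gives the result. $\square$

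## VI. Realization by three competing viruses

Fix system (5) for the rest of the proof.

### A. A line of equilibria on a hexagon

We replace each variable $c_j$ by six *species* $(j,p)$, $p\in\mathbb Z/6\mathbb Z$. Species $a=(j,p)$ belongs to the virus $k(a)\equiv p\pmod3$. We write $\tau_p$ and $h_{jp}$ for the entries of $\tau$ and $h_j$ that belong to this virus.

The hexagon is the double cover of the negative 3-cycle that obstructs monotonicity in [4]. Its useful feature is that the opposite species $p$ and $p+3$ belong to the same virus but have opposite parity.

For $y\gg0$ and $\nu>0$, consider

$$h_{jp}\tau_p\,\dot y_{jp}=y_{jp}\big(4-2y_{jp}-y_{j,p-1}-y_{j,p+1}\big)+\nu\Big[y_{jp}\ell_{jp}(y)+\frac{m_j}2(y_{j,p+3}-y_{jp})\Big], \tag{6}$$

where

$$\ell_{jp}(y)=(-1)^pb_j+\sum_l|A_{jl}|\,(1-y_{l,p'}).$$

In each term, $p'\in\{p+1,p+4\}$ is chosen so that $-(-1)^{p'}|A_{jl}|=(-1)^pA_{jl}$. This is possible because the two choices have opposite parity.

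For $k\in[3]$, let $a_k$ be the species $(k,p)$ with $p$ even and $p\equiv k\pmod 3$.

**Proposition 3.** *Given a compact subset of the open positive orthant, system (6) has the target portrait on it for all small $\nu>0$, and is accurate for $\Theta(y_{a_1},y_{a_2},y_{a_3})$.*

*Proof:* For $c\in(-1,1)^N$ and $y\gg0$, define

$$\psi(c)_{jp}=1+(-1)^pc_j,\qquad \Pi_j(y)=\tanh\Big(\frac1{6\sigma_j}\sum_p(-1)^ph_{jp}\tau_p\log y_{jp}\Big).$$

Each virus occurs once with each parity, so $\Pi(\psi(c))=c$.

Let $\nu=0$. Each $\psi(c)$ is an equilibrium. The map $\Pi$ is conserved, since the alternating sum of $4-2y_{jp}-y_{j,p-1}-y_{j,p+1}$ over $p$ vanishes. On each hexagon, the Jacobian at $\psi(c)$ is a negative diagonal matrix times the matrix of the quadratic form $\sum_p(u_p+u_{p+1})^2$. This form is positive semidefinite of rank five, so the block has five negative eigenvalues.

The classical Volterra function

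$$V_j=\sum_ph_{jp}\tau_p\,(y_{jp}-\log y_{jp}) \tag{7}$$

satisfies $\dot V_j=-\sum_p(y_{jp}+y_{j,p+1}-2)^2$ when $\nu=0$. Thus both limit sets of a complete solution in a compact subset of the orthant lie in the image of $\psi$. Conservation of $\Pi$ shows that they are the same single point. Every $V_j$ is then constant, so the solution lies in the image of $\psi$.

At $y=\psi(c)$ we have

$$\ell_{jp}=(-1)^p(Ac+b)_j,\qquad \sum_p(-1)^p\Big(\frac{y_{j,p+3}}{y_{jp}}-1\Big)=-\frac{12c_j}{1-c_j^2}.$$

The reduced field is therefore

$$\frac{1-c_j^2}{6\sigma_j}\Big(6(Ac+b)_j-\frac{6m_jc_j}{1-c_j^2}\Big),$$

which is that of (5). Since $\psi(c)_{a_k}=1+c_k$, Lemma 4 completes the proof. $\square$

After division by $h_{jp}$, system (6) reads

$$\tau_{k(a)}\dot y_a=(Ry)_a-y_a(Qy)_a . \tag{8}$$

The matrices $R$ and $Q$ do not depend on $\tau$, and have the following properties.

- $R$ is Metzler, and links only species of the same virus.
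- $Q\ge0$, and $Q_{aa}=2/h_{jp}$ for $a=(j,p)$.
- If $Q_{ab}>0$ and $a\ne b$, then $k(a)\ne k(b)$.
- For $0<\nu\le1$, both matrices are bounded, and the support of $Q$ does not depend on $\nu$.

### B. The network

Introduce a *core node* $(a,b)$ for each ordered pair with $Q_{ab}>0$. Let $n_a$ be the number of core nodes with first entry $a$. Add enough *bulk nodes* that the core nodes make up less than a fraction $\kappa/2$ of all nodes. This fixes $n$, independently of $\nu$.

Give each pair of a node $i$ and a virus $k$ a label $a(i,k)$, which is a species of virus $k$.

- At a bulk node, the label of virus $k$ is $a_k$.
- At the core node $(a,b)$, virus $k(a)$ has label $a$ and virus $k(b)$ has label $b$. The remaining labels are arbitrary.

The third property above makes these rules consistent. For $\epsilon>0$, write $x_i^k=w_i^ku_i^k$, where

$$w_i^k=\begin{cases}\Lambda&\text{if }i\text{ is a bulk node},\\ \epsilon\,n_aQ_{ab}&\text{if }i=(a,b)\text{ and }k=k(b),\\ \epsilon^2&\text{otherwise.}\end{cases}$$

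Let $\Omega^1,\Omega^2,\Omega^3$ be any $n\times n$ matrices with entries in $[1,2]$. Define

$$y_a=\frac1{n_a}\sum_{b:\,Q_{ab}>0}u_{(a,b)}^{k(a)},\qquad Z_i^k=\big((I+\epsilon R)y\big)_{a(i,k)}+\epsilon^2(\Omega^ku^k)_i .$$

For small $\epsilon$, the quantity $Z_i^k$ is a linear function of $x^k$ with positive coefficients. We define the network by

$$(K^kx^k)_i=w_i^kZ_i^k .$$

It does not depend on $\tau$. As the entries of the $\Omega^k$ range over $(1,2)$, it ranges over an open set. With homogeneous healing rates, system (1) is exactly

$$\tau_k\dot u_i^k=s_iZ_i^k-u_i^k,\qquad s_i=1-\sum_lw_i^lu_i^l . \tag{9}$$

The next lemma is what makes the conclusions of Theorem 2 global.

**Lemma 5.** *There are $\nu_0,c_0,C_0>0$ such that, whenever $0<\epsilon\le\nu\le\nu_0$, for all $\tau\in\Delta$ and all $\Omega^k$ as above, every solution starting in $\mathcal D_n^+$ eventually remains in*

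$$\mathcal C_0=\{u:\ 0\le u_i^k\le C_0\text{ for all }i,k,\quad y_a\ge c_0\text{ for all }a\}.$$

*Proof:* The constants below, including those in $O(\cdot)$, do not depend on $\epsilon,\nu,\tau,\Omega^k$ or the solution.

**Upper bound.** Let $\hat u$ be the entrywise upper limit of $u(t)$. It is finite because $\mathcal D_n$ is invariant. Let $\hat y$ and $\hat Z$ be the values of $y$ and $Z$ at $\hat u$, and put $M=\max_{i,k}\hat Z_i^k$. Since $0\le s_i\le1-w_i^ku_i^k$, scalar comparison in (9) gives

$$\hat u_i^k\le\frac M{1+w_i^kM}\le M .$$

Use the first bound at the node $(a,a)$ and the second at the other nodes $(a,b)$. This yields

$$\hat y_a\le M-\frac{\epsilon Q_{aa}M^2}{1+\epsilon n_aQ_{aa}M}.$$

On the other hand, the definition of $Z$ gives $M\le\hat y_a+C_1\epsilon M$ for some $a$. Hence $Q_{aa}M\le C_1(1+\epsilon n_aQ_{aa}M)$. If $\nu_0$ is small, then $M\le2C_1/Q_{aa}$. Thus $u_i^k\le C_0$ eventually, for a fixed $C_0$.

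**Equations for the species.** From then on, at core nodes, $s_i=1-O(\epsilon)$ and

$$\tau_k\dot u_i^k=y_{a(i,k)}-u_i^k+O(\epsilon).$$

Averaging gives $\dot y=O(\epsilon)$, so eventually $u_i^k=y_{a(i,k)}+O(\epsilon)$ at these nodes. The average of $s_i$ over the nodes $(a,b)$, with $a$ fixed, is then $1-\epsilon(Qy)_a+O(\epsilon^2)$. In particular, it is at least $1/2$ if $\nu_0$ is small.

Average (9) over these nodes, and separate the terms proportional to $y_a$ from the other terms, which are nonnegative. Since $\epsilon\le\nu$, we obtain

$$\epsilon^{-1}h_{jp}\tau_p\,\dot y_{jp}=y_{jp}\big(4-2y_{jp}-y_{j,p-1}-y_{j,p+1}+O(\nu)\big)+\iota_{jp},$$

where $\frac14\nu m_j\,y_{j,p+3}\le\iota_{jp}\le C_2\nu$.

**Lower bound.** If $s_i=0$ then $\dot s_i>0$, so $s_i>0$ for $t>0$. The matrices $K^k$ are positive and each virus is present initially. Hence $u\gg0$ for $t>0$, and the function (7) is defined along the solution. Eventually it satisfies

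$$\epsilon^{-1}\dot V_j\le-\sum_p(y_{jp}+y_{j,p+1}-2)^2+C_3\nu-\frac{\nu m_j}4\sum_p\frac{y_{j,p+3}}{y_{jp}} .$$

Suppose that $\dot V_j\ge-\epsilon\nu$ at such a time. Then, for every $p$,

$$y_{jp}+y_{j,p+1}=2+O(\sqrt\nu),\qquad y_{j,p+3}\le C_4\,y_{jp}.$$

The alternating sum of the first relation at $p$, $p+1$ and $p+2$ gives $y_{jp}+y_{j,p+3}=2+O(\sqrt\nu)\ge1$, for small $\nu_0$. The second relation then gives $y_{jp}\ge1/(1+C_4)$. Together with the upper bound, this implies $V_j\le C_5$.

It follows that $\dot V_j<-\epsilon\nu$ whenever $V_j>C_5$, so $V_j\le C_5$ eventually. Every term in (7) is positive and tends to infinity as $y_{jp}\to0$. This gives $c_0$. $\square$

### C. Proof of Theorem 2

By Proposition 3, fix $\nu\le\nu_0$ such that (8) has the target portrait on $[c_0,C_0]^{6N}$ and is accurate. We apply Lemma 4 to (9), with small parameter $\epsilon$, on $\mathcal O'=\{u:y\gg0\}$, and with $\Pi(u)=y$.

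At $\epsilon=0$, the core equations are $\tau_k\dot u_i^k=y_{a(i,k)}-u_i^k$. They conserve $y$. The equations at a bulk node are

$$\tau_k\dot u_i^k=\Big(1-\Lambda\sum_lu_i^l\Big)y_{a_k}-u_i^k .$$

For fixed $y$ they are affine, with matrix

$$-\operatorname{diag}(y_{a_k}/\tau_k)\big(\operatorname{diag}(1/y_{a_k})+\Lambda\mathbf 1\mathbf 1^\top\big).$$

This matrix is Hurwitz, being a negative diagonal matrix times a symmetric positive definite one. Thus, on each level set of $y$, the system at $\epsilon=0$ is affine and exponentially stable. Its only bounded complete solution there is its equilibrium $\psi(y)$, at which

$$u_i^k=y_{a(i,k)}\ \text{ at core nodes},\qquad (x_i^1,x_i^2,x_i^3)=\Theta(y_{a_1},y_{a_2},y_{a_3})\ \text{ at bulk nodes}.$$

At $\psi(y)$, the coefficient of $\epsilon$ in $\tau_{k(a)}\dot y_a$ is

$$(Ry)_a-\frac{y_a}{n_a}\sum_bn_aQ_{ab}\,y_b .$$

The reduced family is therefore (8), whatever the $\Omega^k$. By Lemma 4, we can fix $\epsilon\le\nu$ such that, for all $\Omega^k$, system (9) has the target portrait on $\mathcal C_0$ and is accurate for the average of $(x_i^1,x_i^2,x_i^3)$ over the bulk nodes. For small $\epsilon$, the formula for $\psi$ also shows that $e_\tau$ and $\Gamma_\tau$ lie in the interior of $\mathcal D_n$.

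Take any solution in $\mathcal D_n^+$. By Lemma 5, its $\omega$-limit set is a nonempty union of complete solutions in $\mathcal C_0$. If $\tau\in\mathcal T_s$, this set is $\{e_\tau\}$. If $\tau\in\mathcal T_u$, it is either $\{e_\tau\}$ or it meets the basin of $\Gamma_\tau$. That basin is open, so in the second case the solution enters it and converges to $\Gamma_\tau$.

In particular, $e_\tau$ is the only equilibrium in $\mathcal D_n^+$. Equilibria do not depend on $\tau$, so $e_\tau=\bar x$ is a single point. This proves the uniqueness in statement i), and statement ii).

For $\tau\in\mathcal T_u$, the point $\bar x$ is hyperbolic with two unstable eigenvalues. Its stable manifold is an immersed submanifold of codimension two, and so has measure zero. Every other equilibrium lacks a virus, and hence is at a positive distance from $\mathcal C_0$. Since $\mathcal D_n^+$ is dense in $\mathcal D_n$, Lemma 5 shows that such an equilibrium is unstable. This proves statement iii).

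Finally, $\langle x\rangle$ differs from the bulk average by less than $\kappa/2$. Accuracy therefore gives the estimates in statements i) and iv). $\square$

## VII. Examples

The following are consequences of Theorem 2. In each example a single network serves for all the healing rates considered.

*Example 1 (the wrong virus is predicted to dominate):* Let $\mathcal T_s=\{\mathbf 1\}$. Let $\mathcal T_u$ consist of all $\tau\in\mathcal T$ with $\min_k\tau_k\ge10^{-3}$ and $\|\tau-\mathbf 1\|\ge10^{-3}$. Take $\xi=(0.9,0,0)$, $\phi\equiv(0,0,0.9)$ and $\kappa=0.01$. The normalized system converges on all of $\mathcal D_n^+$, with virus 1 above 89% prevalence and virus 3 below 1%. For every $\tau\in\mathcal T_u$ and almost every initial condition, these two figures are eventually exchanged.

*Example 2 (normalization creates an oscillation):* Exchange $\mathcal T_s$ and $\mathcal T_u$ in Example 1. Almost every solution of the normalized system now approaches a limit cycle. For all healing rates in the large set $\mathcal T_s$, every solution in $\mathcal D_n^+$ converges to the same equilibrium.

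*Example 3 (repeated changes of stability):* Choose finitely many disjoint closed intervals on a line in $\mathcal T$, and assign them alternately to $\mathcal T_s$ and $\mathcal T_u$. The line can be the one traced by changing the speed of a single virus. Hence, over all networks, there is no bound on the number of times that speeding up one virus destroys and restores global convergence.

## VIII. Conclusion

Normalizing the healing rates of a tri-virus system preserves exponential stability on at most two nodes, and at equilibria where a virus is absent. On three or more nodes it need not do so. On suitable large networks, three homogeneous healing rates select between global convergence and a limit cycle on arbitrary disjoint compact sets of ratios. They also select the prevalences along the cycle to any accuracy, while all equilibria, reproduction numbers and invasion numbers stay fixed. These networks form an open set, so the phenomenon cannot be removed by a genericity assumption.

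Our networks are directed, have weights of very different sizes, and come with no bound on the number of nodes. It would be of interest to find the smallest network that exhibits the global switch. Another problem is to identify natural classes of contact structures for which normalization remains valid.
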